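# Characterizing Observational Equivalence and Testable Assumptions in Summary Causal Graphs with Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A summary causal graph (SCG) records which time series may cause one another or share hidden causes, without giving lags. An effect identified from an SCG is only as credible as the graph's missing edges, so one wants to know which of these assumptions data can refute. Conditional independencies answer this only in part, because hidden variables also impose inequality constraints. We give a complete answer for nonparametric discrete-time models with finite-valued series and independent exogenous variables, when nothing is assumed about lags, stationarity or dependence within a series. Two SCGs, with arbitrary cycles and latent confounding, allow the same distributions over all finite horizons if and only if they have the same closure under two edge-adding rules. The closure is computable in polynomial time and is the greatest element of its equivalence class. The absence of an edge is testable exactly when the edge lies outside the closure. As the number of series grows, almost every SCG has no macro d-separation at all, yet is the only SCG with its set of distributions.

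## 1 Introduction

Causal reasoning about dynamic systems often has to start from a partially specified graph. An epidemiologist may be willing to say that one epidemic affects another without being able to say at which lags. Summary causal graphs express this kind of knowledge. Ferreira and Assaad (2025) showed that d-separation and the do-calculus apply to SCGs for *macro* queries, which concern whole time series, even in the presence of cycles and latent confounding. They pointed to the discovery of SCGs from data as an application.

This raises a prior question: how much of an SCG do observational distributions reveal? If two SCGs allow exactly the same distributions, no method can choose between them without further assumptions. If adding an edge enlarges the set of distributions, its absence can be refuted. With hidden variables, d-separation does not settle the question, since a graph also implies other equalities and inequalities (Pearl 1995; Evans 2016). For static graphs, the classification by Ansanelli, Wolfe and Spekkens (2025) is complete for three observed variables and partial for four.

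In this paper, we solve the problem for SCGs on any number of series. We work with finite-valued series recorded from the start of the process and with independent exogenous variables. We place no restriction on lags, on changes of mechanism over time, or on dependence within a series. In this setting, two rules generate all equivalences. The first adds a directed edge when its head could already reconstruct its tail. The second adds a confounder when feedback can already imitate it. The main work is to prove that there is no other equivalence, which we do without computing the constraints of any graph.

Section 2 defines the model. Sections 3 and 4 prove that the rules are sound and complete. Section 5 derives the characterization and its consequences. Section 6 discusses related works, and Section 7 concludes with the limitations.

## 2 Summary Causal Graphs and Observational Equivalence

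An SCG has one vertex for each of $d$ time series, directed edges $u\to v$ and bidirected edges $u\leftrightarrow v$. Cycles are allowed, and a pair may carry all three edges. We write $u\rightleftarrows v$ when $u\to v$ and $v\to u$.

**Definition 1 (Model of an SCG).** A discrete-time dynamic structural causal model has finite-valued observed variables $v_i$, for each series $v$ and each time $1\le i\le T$, and mutually independent exogenous variables. Each $v_i$ is a function of some exogenous variables and some observed variables at times at most $i$, with no directed cycle among the variables. The model is *allowed* by an SCG $G$ if, for all series $u\ne v$,

- $v_i$ has an argument $u_j$ only if $u\to v$ is in $G$;
- $v_i$ and $u_j$ share an exogenous argument only if $u\leftrightarrow v$ is in $G$.

We write $\mathcal M(G)$ for the set of observational laws of these models, over all horizons $T$ and all finite state spaces.

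**Definition 2 (Observational equivalence).** Two SCGs $G$ and $H$ on the same vertices are *equivalent* if $\mathcal M(G)=\mathcal M(H)$.

**Remarks**

- An edge permits a dependence and does not force one. Thus $G\subseteq H$ implies $\mathcal M(G)\subseteq\mathcal M(H)$.
- Every vertex implicitly carries a directed and a bidirected self-loop. Such loops do not affect macro d-separation.
- Ferreira and Assaad define bidirected edges through dependence between exogenous terms. We use the usual reading in which this dependence comes from shared independent causes.

The sets $\mathrm{Pa}(v)$, $\mathrm{Ch}(v)$ and $\mathrm{An}(v)$ of parents, children and ancestors all include $v$. We write $u\sim v$, and call $u$ and $v$ *siblings*, if $u=v$ or $u\leftrightarrow v$. Otherwise they are *strangers*. The set of siblings of $v$ is $N(v)$. These notations extend to sets by union. A *clique* is a set of pairwise siblings. We say that $v$ *hears* $u$ if $u\in\mathrm{Pa}(v)\cup N(v)$.

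It is convenient to list the observed variables one after another.

**Definition 3 (Protocol).** A *$G$-protocol* has independent *sources*, each *held* by a clique of $G$, and a finite list of finite-valued *announcements*, each made by a vertex. An announcement of $v$ is a function of the sources $\sigma_v$ held by $v$ and of the earlier announcements of $\mathrm{Pa}(v)$. An *$H$-realization* of a protocol is an $H$-protocol with the same list of speakers and the same joint law of announcements.

**Property 1 (Protocols).**

(a) $G$ and $H$ are equivalent if and only if every $G$-protocol has an $H$-realization and conversely.

(b) Sources can be taken finite with full support. For a fixed graph, list of speakers and alphabets, the set of laws is compact. This remains true if some announcements may use only the sources of specified cliques.

(c) Suppose several parties hold independent variables, and each announcement in a list is a function of one party's variable and the earlier announcements in the list. Then the variables remain independent given the list.

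*Proof.* In Appendix. ∎

We always take sources as in (b), so almost sure identities hold everywhere. Sums of bits are modulo 2.

## 3 Soundness of the Closure Rules

For strangers $u\rightleftarrows v$, let $D(u,v)$ consist of $u$, $v$ and the vertices joined to either of them by a bidirected path inside $\mathrm{An}(u)$.

**Definition 4 (Closure rules).**

**Rule 1.** If a vertex $v$ and a set $R$ satisfy $\mathrm{Pa}(R)\subseteq R\cup\mathrm{Pa}(v)$ and $N(R)\subseteq N(v)$, add $x\to v$ for all $x\in R$.

**Rule 2.** Let $u\rightleftarrows v$ be strangers, $A=\mathrm{An}(u)$ and $D=D(u,v)$. Add $u\leftrightarrow v$ if

1. all vertices of $D$ hear the same vertices, and
2. for every $x\in N(D)$, either $D\setminus\mathrm{Ch}(x)$ is a clique or $N(A)\subseteq N(x)$.

An SCG is *closed* if neither rule adds an edge to it.

**Theorem 1 (Soundness of the rules).** *Applying either rule to an SCG gives an equivalent SCG.*

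*Proof.* We realize any protocol of the enlarged graph in the original graph.

For Rule 1, give $v$ every source held by a vertex of $R$. The holders still form cliques, since $N(R)\subseteq N(v)$. By induction along the list, $v$ can compute every announcement of $R$, so it need not read them.

For Rule 2, let $\lambda$ collect the sources held by some vertex of $D$, and let $\mu$ collect the others. The holders of $\lambda$ lie in $N(D)$, and $N(D)\cap A=D$. Put
$$W=\{w\in N(D):N(A)\subseteq N(w)\},\qquad D_0=D\setminus W,\qquad E=\mathrm{Pa}(D)\setminus D.$$
A vertex of $N(D)\setminus D$ is a parent of neither $u$ nor $v$, so it lies in $W$ by condition 2. The union of $W$ with any clique inside $N(A)$ is a clique. A vertex of $E$ has no sibling in $D$, so by condition 1 it is a parent of all of $D$.

Condition on $\mu$ and on an initial segment of the announcements of $A\setminus W$. We claim that the resulting laws of $\lambda$ and of the next announcement, when it belongs to $D_0$, depend only on the announcements of $D_0\cup E$ in the segment. If $W\cap D=\emptyset$, then $A\setminus W=A$ is closed under parents. The conditioning just restricts $\lambda$ to the values that reproduce the announcements of $D$ from those of $E$. If $W\cap D\neq\emptyset$, then $A\subseteq N(D)$, so $A=D$. All announcements of $D$ are then functions of $\lambda$, which is independent of $\mu$. This proves the claim.

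Now keep $\mu$ and discard $\lambda$. Each $x\in D_0$ draws its announcements from these conditional laws, using fresh sources held by $\{x\}\cup(D_0\setminus\mathrm{Ch}(x))$. This set is a clique by conditions 1 and 2. By induction, every vertex of $D_0$ either reads or recomputes every announcement of $D_0\cup E$, as required. The vertices of $A\setminus D$ keep their functions. Thus $\mu$ and the announcements of $A\setminus W$ have their original joint law.

Finally, give $W$ every source now held by a vertex of $A$. The vertices of $W$ can then compute all announcements of $A\setminus W$ in advance. With one more common source, they draw $\lambda$ from its conditional law given these announcements. All remaining vertices keep their functions, which is possible because every holder of $\lambda$ outside $D_0$ lies in $W$. The joint law of $\mu$, $\lambda$ and the announcements of $A\setminus W$ is the original one. Hence so is the law of all announcements. ∎

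## 4 Completeness of the Closure Rules

**Theorem 2 (Completeness of the rules).** *Two equivalent closed SCGs are equal.*

Rule 2 works because the values of a confounder can be drawn late, at the moment they are needed. We will show that, when the rule fails, some value can be hidden from a nearby vertex. The hidden value forces the confounder to be drawn early, and two strangers cannot then both know it.

Throughout this section $G$ and $H$ are equivalent. Graphical notions refer to $H$ unless stated otherwise.

### 4.1 Layers and Secrets

A *layered protocol* interleaves finitely many layers. Each layer uses the edges of one of $G$ and $H$, has its own independent sources, and reads only announcements of its own and lower layers.

**Property 2 (Layers).** *Every layered protocol has an $H$-realization. Every vertex hears the same vertices in $G$ and $H$.*

*Proof.* Inductively, realize the lower layers in the graph of the next layer, and then add that layer. For the second claim, let $p$ announce a random bit and let $v$ repeat it. This is realizable exactly when $v$ hears $p$. ∎

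**Definition 5 (Secret).** A triple $(p,y,y')$ is *blind* if $y$ and $y'$ are siblings but not children of $p$, if $y\not\sim y'$, and if some $q\in N(\mathrm{An}(y))$ is a stranger to $p$. A pair $(p,y)$ is a *secret* if $y=p$ or some triple $(p,y,y')$ is blind. The *status* of a vertex $z$ is *informed* if $z\in\mathrm{Ch}(p)\cup(N(p)\cap N(y))$, and *uninformed* otherwise.

For the secret $(p,p)$, the informed vertices are those that hear $p$.

Our tests begin with $p$ announcing a value $a$ computed from sources that $y$ also holds. An informed vertex can be given $a$, or an independent part of $a$, by letting it read $p$ or hold the corresponding source.

**Property 3 (Hiding).** *Let $(p,y)$ be a secret. A layered protocol that begins in this way has an $H$-realization in which $a$ depends only on sources held by both $p$ and $y$.*

*Proof.* In Appendix. ∎

We always use such a realization. In it, an uninformed vertex neither reads $a$ nor holds a source on which $a$ depends.

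An announcement is *attributed* to a vertex $w$ if it equals a function of $\sigma_w$ and the earlier announcements, with $a$ excluded when $w$ is uninformed. Every announcement is attributed to its speaker. We sometimes forward a value other than $a$ by repeating it along a directed path. Repetitions are determined by the original, so we omit them from the analysis.

**Property 4 (Secrets in closed graphs).** *Let $H$ be closed and let $u\rightleftarrows v$ be strangers. Either two vertices of $D=D(u,v)$ hear different sets, or there is a blind triple $(p,y,y')$ with $y,y'\in D$ and $y\rightleftarrows y'$. In both cases, both statuses occur in $D$ for some secret.*

*Proof.* In the first case, use a secret $(p,p)$. Otherwise, condition 2 of Rule 2 fails at some $p\in N(D)$. So there are strangers $y,y'\in D\setminus\mathrm{Ch}(p)$, and some $q\in N(\mathrm{An}(u))$ is a stranger to $p$. All vertices of $D$ hear $p$ and hear one another. Hence $y$ and $y'$ are siblings of $p$, and $y\rightleftarrows y'$.

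If $u\in\mathrm{An}(y)$, then $(p,y,y')$ is blind. If not, neither $u$ nor $v$ is a parent of $y$ or $y'$, so both are siblings of $y$ and $y'$. Then $(u,y,y')$ is blind, with $q=v$. For the resulting secret, $y$ is informed and $y'$ is not. ∎

### 4.2 Two Tests

In both tests, $z$ is uninformed.

**The prediction test.** The value $a=(a_0,a_1)$ has full support on $\{0,1\}^2$. It is followed by a list $\tau$ of announcements, possibly empty. Let $b$ be a uniform bit, and let $K_0,K_1$ be bits held by $z$ with $\Pr(K_i=i)=3/4$. The variables $a,\tau,b,K_0,K_1$ are independent. Three steps follow.

1. Some vertex announces $t=K_b+a_b$.
2. A speaker, who may depend on $t$, *reveals* $b$: it announces $b$ plus a fixed function of $(\tau,t)$. Any other potential speaker announces a constant.
3. The vertex $z$ announces $(K_0,K_1)$.

**Property 5 (Prediction).** *Suppose that the announcements in $\tau$, and the revelation for each value of $t$, are attributed to strangers of $z$. Let $b_t$ be the value of $b$ given by these attributions when $t$ is plugged in. Then $b=b_0=b_1$ on the event $a=(0,0)$. If $t$ is attributed to $m$, then on this event $b$ is a function of $(\sigma_m,\tau)$.*

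**The selection test.** The value $a=(e^0,e^1)$ is uniform on $\{0,1\}^2\times\{0,1\}^2$. The vertex $z$ holds a uniform bit $K$ and a uniform $L\in\{0,1\}^2$, with $a,K,L$ independent. The two coordinates of $o=e^K+L$ are announced in turn. Then $z$ announces $(K,L)$.

**Property 6 (Selection).** *If $u\not\sim v$, no realization attributes the first coordinate of $o$ to $u$ and the second to $v$. This remains true when the sources are conditioned on an event determined by those that $z$ holds and $u$ does not.*

*Proofs.* In Appendix. ∎

### 4.3 Bridges

**Definition 6 (Bridge).** Strangers $u,v$ of $H$ form a *direct bridge* if $u\leftrightarrow v$ is in $G$. They form an *echo bridge* if $u\sim x\sim v$ in $H$ for some $x$, and a directed path of $H$ with no vertex in $\mathrm{Pa}(v)$ leads from $x$ to a $G$-parent of $v$. The path may have length zero.

To *echo* an announcement of $x$, we immediately forward it along this path and let $v$ repeat it in a top layer that uses $G$. In an $H$-realization, $v$ reads no vertex of the path. So an echoed announcement is attributed to both $x$ and $v$.

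**Property 7 (Bridges).** *Let $u,v$ form a bridge and let $(p,y)$ be a secret. Let $z_0\leftrightarrow\dots\leftrightarrow z_k$, with $k\ge0$, be a path of $H$ without bidirected chords, such that*

- *$z_0\in\{u,v\}$;*
- *$z_1,\dots,z_k$ lie outside $\{u,v\}$ and are ancestors of both $u$ and $v$;*
- *$z_2,\dots,z_k$ are strangers to both $u$ and $v$.*

*For a direct bridge, assume also that $G$ and $H$ have the same directed edges and that $(p,y)$ is a secret in $G$. Assume further that, on $\{u,v,z_1,\dots,z_k\}$, the two graphs give the same statuses and the same bidirected edges apart from $u\leftrightarrow v$.*

*Then $u,v,z_1,\dots,z_k$ all have the same status.*

*Proof.* We run the protocols below in $G$ for a direct bridge, and in $H$ with echoes for an echo bridge. We then examine their $H$-realizations.

A *relay* along a bidirected walk places an independent uniform bit, called a *pad*, on each edge. Each interior vertex announces the sum of its two pads. These sums are uniform and independent of any one pad, and together with that pad they determine all the others. A walk *crosses the bridge* through $u\leftrightarrow v$, or through $u\leftrightarrow x\leftrightarrow v$ with the sum at $x$ echoed. The sums announced at the vertices of a crossing are attributed to $u$ or $v$.

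Suppose the statuses are not all equal.

**Case 1: $u$ and $v$ have different statuses.** Let $a$ be a uniform bit and run a relay across the bridge. The informed end announces $a$ plus its pad. Then the uninformed end announces its pad, which determines $a$.

Take as two parties the sources of the uninformed end and all other sources. By Property 1(c), the last announcement is independent of $a$ given the announcements in between. But $a$ is uniform given those, a contradiction.

From now on $u$ and $v$ have the same status. We shorten the path so that $z=z_k$, with $k\geq1$, is its only vertex of the other status.

**Case 2: $z$ is informed.** Let $a$ be a uniform bit. Run a relay from $z$ along the path and across the bridge, and let $z$ announce $a$ plus its pad. Schedule the announcement $s$ at position $z_1$ last, and call the others $\tau$, with $a$ excluded. Forward $s$ to $u$ and $v$. If $s=0$, then $u$ announces a specified one of its pads. If $s=1$, then $v$ does. For each $s$, the correct answer is a function of $(a,\tau)$.

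Given $\tau$, the sources of $u$, the sources of $v$ and the remaining sources are independent. The remaining sources determine $a$. The answer that $u$ would give for $s=0$ depends only on $(\sigma_u,\tau)$, and it takes both values given $\tau$. The same holds for $v$ and $s=1$. So with positive probability both answers are wrong, a contradiction.

In the remaining cases $z$ is uninformed. Whenever we use the prediction test, we take $\Pr(a\ne(0,0))=\varepsilon$ with $\varepsilon$ small. We evaluate the attributions with $a$ replaced by $(0,0)$. This evaluation agrees with the true run on the event $a=(0,0)$. We use the following observation.

> $(*)$ Let $\omega$ be a list of announcements generated by $u$ and $v$ in this evaluation. Suppose both values of $b$ are possible in the test given $\omega$ and $a=(0,0)$. For small $\varepsilon$, the bit $b$ cannot equal both a function $g(\sigma_u,\omega)$ and a function $h(\sigma_v,\omega)$ on the event $a=(0,0)$.

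Indeed, Property 1(c) gives
$$\Pr(\omega,g=h=0)\Pr(\omega,g=h=1)=\Pr(\omega,g=0,h=1)\Pr(\omega,g=1,h=0).$$
The left side would be bounded away from zero as $\varepsilon\to0$, and the right side would be at most $\varepsilon^2$.

**Case 3: $z$ is uninformed and $k\ge2$.** Run a relay from $m=z_{k-1}$ along the path and across the bridge. Let $\tau$ be its announcements and let $b$ be the pad of $m$. The informed vertex $m$ shares $K_0,K_1$ with $z$ and announces $t$, which is forwarded to $u$ and $v$. The bit $b$ is revealed by $u$ if $t=0$ and by $v$ if $t=1$, in each case by announcing a pad.

Property 5 applies. On $a=(0,0)$, each of $u$, $v$ and $m$ obtains $b$ from its own sources and $\tau$. If $k=2$, all of $\tau$ is attributed to $u$ or $v$, which contradicts $(*)$.

If $k\ge3$, schedule the sum $s$ at position $z_1$ last, and write $\tau=(\tau_0,s)$. Let $g_u,g_v,g_m$ be the three computed values of $b$ with $s=0$ plugged in. They are independent given $\tau_0$, by Property 1(c) for the three groups of sources used in Case 2. Hence
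$$\sum_{\tau_0}\min_{i\in\{0,1\}}\Pr(\tau_0,\ g_u=g_v=g_m=i)\le\tfrac18 .$$
In the test, $(\tau_0,s,b)$ is uniform and independent of $a$. So this sum is at least $(1-\varepsilon)/4$, a contradiction.

**Case 4: $z$ is uninformed, $k=1$, and the bridge is direct.** If $z$ is a sibling of both $u$ and $v$, then $\{u,v,z\}$ is a clique of $G$. Let it hold $(K,L)$ and run the selection test. This contradicts Property 6.

Otherwise, say $z\sim u$ and $z\not\sim v$. Let $u$ and $v$ share $b$, let $u$ announce $t$, and let $v$ reveal $b$. Property 5 contradicts $(*)$ with $\omega=t$.

**Case 5: $z$ is uninformed, $k=1$, and the bridge is an echo bridge.** Suppose first that $x$ is uninformed. Let $x$ share $K$ and the first coordinate of $L$ with $u$. Let it share another uniform bit $K'$ and the second coordinate of $L$ with $v$. Right after $a$, the vertex $x$ announces $K+K'$, with an echo. Then run the selection test with $x$ in the role of $z$ and with $v$ using $K'$ for $K$.

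The echoed bit is a function of $\sigma_x$ and also of $(\sigma_v,a)$. So it depends only on sources held by both $x$ and $v$. Conditioning it to be zero contradicts Property 6.

Thus $x$ is informed. Since $z$ is a sibling of $u$ or $v$, four possibilities remain.

- *$z$ is a sibling of $u$, $x$ and $v$.* Run the selection test on the clique $\{u,x,z\}$, and echo the coordinate announced by $x$. This contradicts Property 6.
- *$z$ is a sibling of $x$ and $v$, but not of $u$.* Let $x$ and $u$ share $b$. The vertex $x$ announces $t$, with an echo, and $u$ reveals $b$.
- *$z$ is a sibling of $u$, and a stranger to $x$ or $v$.* Let $u$ and $x$ share $b$. The vertex $u$ announces $t$, and $x$ reveals $b$, with an echo.
- *$z$ is a sibling of $v$, and a stranger to $u$ and $x$.* Let $\tau$ be the echoed sum of a relay across the bridge, and let $b$ be the pad of $v$. The vertex $v$ announces $t$, and $u$ reveals $b$.

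In each of the last three protocols, $\tau$ and the revelation are attributed to strangers of $z$, so Property 5 applies. Also, $\tau$ is empty or attributed to $v$, the bit $t$ is attributed to one of $u,v$, and the revelation is attributed to the other. This contradicts $(*)$ with $\omega=(\tau,t)$. ∎

We need one more invariance.

**Property 8 (Blind triples).** *Suppose $G$ and $H$ have the same directed edges. A triple $(p,y,y')$ with $y\rightleftarrows y'$ is blind in $H$ if and only if it is blind in $G$.*

*Proof.* In Appendix. ∎

### 4.4 Proof of Theorem 2

Let $G$ and $H$ be equivalent and closed.

**Directed edges.** Suppose $x_0\to v$ is in $G$ but not in $H$. Let $R$ be the set of vertices with a directed path of $H$ to $x_0$ that has no vertex in $\mathrm{Pa}(v)$. Then $x_0\in R$ and $\mathrm{Pa}(R)\subseteq R\cup\mathrm{Pa}(v)$. As Rule 1 adds nothing, there are $x\in R$ and $u\sim x$ with $u\not\sim v$.

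A random bit announced by $x$ and echoed by $v$ is a function of both $\sigma_x$ and $\sigma_v$. Hence $x\sim v$, and $u,v$ form an echo bridge.

Apply Property 7 with $k=0$ to all secrets $(p,p)$. It shows that $u$ and $v$ hear the same vertices, so $u\rightleftarrows v$. By Property 4, both statuses occur in $D(u,v)$ for some secret. But every vertex of $D(u,v)$ is reached from $\{u,v\}$ by a shortest bidirected path inside $\mathrm{An}(u)$, and Property 7 applies to each such path. This is a contradiction. By symmetry, $G$ and $H$ have the same directed edges.

**Bidirected edges.** Call a pair *disputed* if it has a bidirected edge in exactly one of the graphs. By Property 2, a disputed pair satisfies $u\rightleftarrows v$. Suppose one exists, and choose it with $A=\mathrm{An}(u)$ minimal under inclusion. Then every disputed pair inside $A$ has ancestor set $A$. Let $D^*$ be the component of $u$ inside $A$ for the union of the bidirected edges of $G$ and $H$.

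We claim that some $(p,y)$ is a secret in both graphs, gives the same statuses on $D^*$ in both, and has both statuses occurring in $D^*$.

If two vertices of $D^*$ hear different sets, a secret $(p,p)$ does this. Otherwise, apply Property 4 to the graph in which $u\not\sim v$. It gives a blind triple $(p,y,y')$ with $y,y'\in D^*$ and $y\rightleftarrows y'$. The triple is blind in both graphs by Property 8.

All vertices of $D^*$ hear $p$, so the vertices of $Y=D^*\setminus\mathrm{Ch}(p)$ are siblings of $p$ in both graphs. If a pair $w,w'\in Y$ were disputed, then $\mathrm{An}(w)=A\supseteq\mathrm{An}(y)$. The triple $(p,w,w')$ would then be blind in exactly one graph, against Property 8. So no pair in $Y$ is disputed, and the statuses for $(p,y)$ agree on $D^*$. This proves the claim.

Now choose anew a disputed pair $u,v\in D^*$ and a vertex $z\in D^*$, not all three of the same status. Choose them to minimize the distance $k$ from $\{u,v\}$ to $z$ inside $D^*$, using the bidirected edges of both graphs. Let $z_0,\dots,z_k=z$ be a shortest path.

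If $k\ge1$, minimality shows that $u,v,z_1,\dots,z_{k-1}$ have the same status. It also shows that no pair among $u,v,z_1,\dots,z_k$ other than $u,v$ is disputed, since such a pair would be closer to $z$. Exchange the names of the graphs if necessary, so that $u\leftrightarrow v$ is in $G$. All hypotheses of Property 7 hold for this direct bridge, a contradiction. Hence $G=H$. ∎

## 5 Identification of Equivalence Classes and Testable Assumptions

**Theorem 3 (Characterization of equivalence).** *Under Definitions 1 and 2, the following hold for all SCGs $G$ and $H$ on the same vertices.*

1. *Applying Rules 1 and 2 to $G$ until no edge can be added gives a graph $\mathrm{cl}(G)$ that does not depend on the order of application. It is computable in polynomial time.*
2. *$G$ and $H$ are equivalent if and only if $\mathrm{cl}(G)=\mathrm{cl}(H)$. The graph $\mathrm{cl}(G)$ is equivalent to $G$ and contains every SCG equivalent to $G$.*
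3. *Adding any edges of $\mathrm{cl}(G)$ to $G$ leaves $\mathcal M(G)$ unchanged. If $e\notin\mathrm{cl}(G)$, then $G+e$ allows a strictly positive law of binary series at positive total variation distance from all laws that $G$ allows on the same variables.*

*Proof.* Any final graph is closed, and is equivalent to $G$ by Theorem 1. Theorem 2 then gives uniqueness and statement 2.

There are $O(d^2)$ edges to add. For each $v$, the largest set $R$ in Rule 1 is found by repeatedly deleting vertices that violate its conditions. Rule 2 has $O(d^2)$ candidate pairs, each checkable in polynomial time. This proves statement 1.

The first part of statement 3 follows by monotonicity. If $e\notin\mathrm{cl}(G)$, some protocol of $G+e$ has no $G$-realization. Write its announcements in binary over consecutive time steps, with the idle series equal to zero. Flip each variable independently with probability $\delta>0$ as it is generated. The resulting laws are strictly positive and converge to the original law as $\delta\to0$. Compactness completes the proof. ∎

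Thus the absence of an edge can be refuted, given the other assumptions of $G$, exactly when the edge is outside $\mathrm{cl}(G)$. Likewise, a formula for a causal effect is valid throughout the equivalence class exactly when it is valid in $\mathrm{cl}(G)$.

For two epidemics, the graphs $X\rightleftarrows Y$ and $X\leftrightarrow Y$ are equivalent. They remain so when a common driver $C\to X$, $C\to Y$ is added. If the only driver is $C\to X$, then $C\to X\rightleftarrows Y$ is closed, so its assumption of no confounding is testable.

Two examples of Ferreira and Assaad (2025, Figure 2) behave differently from each other. The closure of $W\rightleftarrows X\to Y$ adds only $W\leftrightarrow X$. The identity $P(y\mid do(x))=P(y\mid x)$ still holds there, so it rests on testable assumptions alone. The closure of the front-door graph $X\to W\to Y$, $X\leftrightarrow Y$ adds $X\to Y$. The absence of a direct effect is therefore untestable, however long the series.

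**Theorem 4 (Almost every SCG is determined by its model).** *If no vertex of $G$ hears all the vertices heard by another, then $G$ is equivalent to no other SCG. A uniformly random SCG on $d\ge3$ labeled vertices has this property, and has no macro d-separation, with probability at least $1-3d^2(13/16)^{d-2}$.*

*Proof.* Either rule requires one vertex to hear everything heard by another. By Property 2, every SCG equivalent to $G$ is therefore closed, and so equals $G$ by Theorem 2.

In a random SCG, a third vertex is heard by $u$ and not by $v$ with probability $3/16$, independently over third vertices. So the property fails with probability at most $d^2(13/16)^{d-2}$.

Except with probability at most $2d^2(3/4)^{d-2}$, every ordered pair is joined both by a directed path and by a bidirected path of length two. The first is active given the empty set. The second is active given any nonempty set, because the graph is strongly connected. ∎

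## 6 Related Works

Anand et al. (2023) and Ferreira and Assaad (2025) identify effects from a given cluster graph or SCG. Equivalence of cyclic and dynamic graphs has mostly been studied through independence relations. Richardson (1997) characterized Markov equivalence of cyclic graphs without hidden variables. For local independence, Mogensen and Hansen (2020) proved that every class has a greatest element, and Mogensen (2025) showed that deciding equivalence is coNP-complete. Manten et al. (2025) and Kempf, Kilbertus and Manten (2026) obtained greatest elements for independence relations on path space, the latter with latent confounding. These works compare lists of independencies, whereas Theorem 3 compares entire sets of distributions.

Equivalence in this stronger sense goes back to Pearl and Verma (1991). For static graphs, Henson, Lal and Pusey (2014) and Evans (2016) gave sufficient rules, which Ansanelli, Wolfe and Spekkens (2025) extended. Rule 1 is a version for sets of series of the known static edge-adding rule. Rule 2 is related to the rules that split or merge latent variables. Sachs et al. (2026) derive all constraints for a restricted class of static graphs. Our theorem does not classify static graphs, since its proof lets a series speak several times.

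Several ingredients of the proofs have classical origins. Property 1(c) is the rectangle property familiar from communication protocols and secret-key agreement (Maurer 1993). Properties 3 and 5 use equality cases of bounds in the style of the instrumental inequality (Pearl 1995). The selection test is a form of oblivious transfer (Even, Goldreich and Lempel 1985). Letting an announcement choose the next challenge follows Fiat and Shamir (1986).

## 7 Conclusion

For nonparametric models of finite-valued series with independent exogenous variables and unrestricted dynamics, two rules are sound and complete for observational equivalence of SCGs with latent confounding. They give a canonical graph, a polynomial-time test, and an exact list of the testable missing edges.

This work has three main limitations. First, the distinguishing laws need not be stationary. Assuming stationarity, bounded lags, missing self-loops or a parametric form may change the classes. Second, we characterize equality of models but not inclusion. A single distribution can lie in several inequivalent models, so Theorem 4 does not by itself give a discovery algorithm. Third, we do not bound the distance in Theorem 3 from below, and hence give no sample sizes for the corresponding tests.

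## Appendix

### Proof of Property 1

(a) List the variables of a model in a topological order that respects time. This gives a protocol, and any $H$-realization of it is a model allowed by $H$ with the same horizon. Conversely, a protocol is a model in which one series speaks at each time and the others are constant. Any model allowed by $H$ with that law gives an $H$-realization.

(b) We use the argument of Rosset, Gisin and Wolfe (2018). Merge the sources held by the same clique. The law of the announcements is an average, over the values of any one source, of points in a fixed simplex. By Carathéodory's theorem, each source in turn can be reduced to a bounded number of values. Finitely many choices of functions remain, and each gives a continuous image of a product of simplices.

(c) The event that the list takes a given value is an intersection of one condition on each party's variable. ∎

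### Proof of Property 3

There is nothing to prove if $y=p$. Let $(p,y,y')$ be blind, with $q$ as in Definition 5, and fix an integer $\ell\ge3$.

We add a bottom layer that uses $H$. Together with $a$, the vertex $p$ announces an independent value $a'$. Next, $q$ announces a bit $c$, independent of $(a,a')$, with $\Pr(c=1)=1/\ell$, and $y$ repeats it. In the layer of $a$, we then let $y$ announce $a$ if $c=1$ and a constant otherwise. The original protocol continues unchanged. The construction of $a'$ and $c$ depends on the case.

In an $H$-realization, let $\xi=\sigma_p$ and let $\eta$ collect the other sources. Let $\xi_y$ and $\xi_{y'}$ be the parts of $\xi$ held by $y$ and $y'$. Then $(a,a')$ is a function of $\xi$, and $c$ is a function of $(\eta,a,a')$. We show that $a$ is a function of $(\xi_y,a')$.

*Case 1: $q\not\sim y$.* Take $a'=0$. Let $c$ be a source shared by $q$ and an ancestor of $y$, which forwards it to $y$.

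The answer of $y$ when $c=1$ is a function of $\sigma_y$. The sources $\sigma_q$ are disjoint from $\xi$ and $\sigma_y$, and for every $a$ some value of $\sigma_q$ gives $c=1$. So this answer always equals $a$. Being a function of $\xi$ and also of $\sigma_y$, the value $a$ is a function of $\xi_y$.

*Case 2: $q\sim y$, and one of the edges $p\to q$, $q\to y$ is missing.* Take $a'=0$, and let $c$ be a source shared by $q$ and $y$. If the first edge is missing, $c$ is a function of $\eta$. If the second is missing, $c$ is a function of $\sigma_y$.

*Case 3: $q\sim y$ and $p\to q\to y$.* Let $a'\in\{0,\dots,\ell-1\}$ be a source shared by $p$ and $y'$, with full support and $\Pr(a'=0)\ge1-1/\ell$. Let $\lambda$ be uniform on the same set and shared by $q$ and $y$. Set $c=\mathbf 1\{a'=\lambda\}$. If $c=1$, the vertex $y$ also announces $a'$, which equals $\lambda$. Afterwards, $y'$ announces $a'$.

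When $c=0$, the answer of $y'$ is a function of $(\xi_{y'},\eta)$. For any two values of $\xi$, some $\eta$ gives $c=0$ for both, because $1-1/\ell>1/2$. So $a'$ is a function of $\xi_{y'}$, and is therefore independent of $\sigma_y$.

Let $\Lambda(\sigma_y)$ be the value that $y$ would announce for $a'$ if $c=1$. The event $c=1$ implies $\Lambda=a'$. Hence $\Pr(\Lambda=i)\ge\Pr(c=1\mid a'=i)=1/\ell$ for every $i$. Equality must hold for every $i$, so $c=\mathbf 1\{\Lambda=a'\}$.

In Cases 2 and 3, $c$ is thus a function of $(\xi_y,\eta,a')$. Take two values of $\xi$ with the same $(\xi_y,a')$, and choose $\eta$ giving $c=1$ for the first. It gives $c=1$ for the second as well, and $y$ gives the same answer in both runs. So the two values of $a$ agree.

In all cases $a=g(\xi_y,a')$ for some function $g$. Now let $p$ announce $g(\xi_y,0)$. Delete the added announcements, and replace them in later functions by their constant values on the event $\{a'=0,\ c=0\}$. This event has probability at least $1-2/\ell$. We obtain a protocol of the required form whose law is within $2/\ell$ of the target in total variation. Let $\ell\to\infty$ and apply Property 1(b). ∎

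### Proof of Property 5

Let $\rho$ collect the sources not held by $z$. The variables $a,\tau,b_0,b_1$ are functions of $\rho$. Condition on a value of $\tau$. Then $\sigma_z$ remains independent of $\rho$, and $a$ still has full support.

For bits $i,j$, consider the pair $(K_0,K_1)$ that $z$ would announce if $t=i$ and $b=j$, and put $Z_{ij}=i+K_j$. This is a function of $\sigma_z$, and the true run satisfies $Z_{tb}=a_b$. Let $\pi_j$ be the law of $K_j$ in the test. For all $a,i,j$,
$$\tfrac12\,\pi_j(i+a_j)=\Pr(t=i,b=j\mid a)\le\Pr(b_i=j\mid a)\,\Pr(Z_{ij}=a_j).\tag{1}$$

Put $\gamma_{ij}(r)=\pi_j(i+r)/\Pr(Z_{ij}=r)$. The denominator is positive by (1). Dividing and summing over $j$ gives
$$\gamma_{i0}(a_0)+\gamma_{i1}(a_1)\le2\qquad\text{for all }a_0,a_1 .$$
Each $\gamma_{ij}$ is a ratio of two probability vectors. Its maximum is therefore at least $1$, with equality only if it is identically $1$. Hence every $\gamma_{ij}$ is identically $1$.

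It follows that $\Pr(b_i=j\mid a)=1/2$ and that (1) is an equality. Consequently, $t=i$ if and only if $Z_{i,b_i}=a_{b_i}$.

Fix a value of $\rho$ with $a=(0,0)$. Then $\Pr(t=i\mid\rho)=\pi_{b_i}(i)$. These two probabilities sum to $1/2$ or $3/2$ if $b_0\ne b_1$. So $b_0=b_1=b$, and $\Pr(t=b\mid\rho)=3/4$.

If $t$ is attributed to $m$, its law given such a $\rho$ depends only on $\tau$ and on the sources in $\rho$ held by $m$. So does its more likely value, which is $b$. ∎

### Proof of Property 6

Let $\alpha$ collect the sources held by $z$ and $u$, let $\beta$ collect the other sources of $z$, and let $\rho$ collect the rest. These three groups are independent, also under the stated conditioning, and $a$ is a function of $\rho$.

Fix $(\alpha,\beta)$. For each of the four values of $o$, the answer $(K,L)$ of $z$ asserts that $e^K=o+L$. Every value of $a$ must satisfy one of these four assertions. If neither $e^0$ nor $e^1$ had all four of its values asserted, some $a$ would satisfy none. Hence $K$ depends only on $(\alpha,\beta)$, and $o$ is a bijective function of $e^K$ given $(\alpha,\beta)$.

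In particular, $o$ depends on $\rho$ only through $a$. Choosing one value of $\rho$ for each $a$, the two attributions give
$$o_1=U(\alpha,a),\qquad o_2=V(\beta,a,o_1).$$
The function $U(\alpha,\cdot)$ is a nonconstant function of $e^K$ alone. So $K$ depends only on $\alpha$.

In the test, $(K,o_1)$ is uniform given $a$. For every $e^0$ and every bit $i$, there is therefore an $\alpha$ with $K=0$ and $U(\alpha,(e^0,e^1))=i$ for all $e^1$. Combining this $\alpha$ with any $\beta$ shows that $V(\beta,(e^0,e^1),i)$ does not depend on $e^1$. By symmetry, it does not depend on $e^0$.

Thus $o_2$ is a function of $(\beta,o_1)$. So $o$ takes at most two values given $(\alpha,\beta)$, which contradicts bijectivity. ∎

### Proof of Property 8

By Property 2, the two graphs have the same set $N(\mathrm{An}(y))$, namely the vertices heard by an ancestor of $y$. For the same reason, a non-child of $p$ is a sibling of $p$ in both graphs or in neither.

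Suppose $(p,y,y')$ is blind in $H$, with $q$ as in Definition 5. Consider the following law. The vertex $p$ announces a uniform $r\in\{1,\dots,5\}$. The vertex $q$ announces an independent fair bit $c$. An ancestor of $y$ that hears $q$ repeats $c$, and it is forwarded to $y$ and $y'$. Finally, $y$ announces $r$ if $c=0$, and $y'$ does so if $c=1$. The other announces a constant.

If the triple is not blind in $G$, this law is realizable in $G$. Indeed, if $y\sim y'$ in $G$, the clique $\{p,y,y'\}$ can hold $r$. Otherwise $p$ is a $G$-sibling of all of $N(\mathrm{An}(y))$, so it can hold the source $c$. It shares independent uniform values $r_0$ with $y$ and $r_1$ with $y'$, and announces $r_c$.

The law is not realizable in $H$. Use the notation $\xi,\eta,\xi_y,\xi_{y'}$ from the proof of Property 3. Then $r$ is a function of $\xi$, and $c=c(\eta,r)$. Fix $\xi_y$. As $r$ ranges over the values compatible with $\xi_y$, the sets $\{\eta:c(\eta,r)=0\}$ are disjoint, because $y$ must recover $r$ from $(\xi_y,\eta)$. Each has probability $1/2$. So at most two values of $r$ are compatible with $\xi_y$, and likewise with $\xi_{y'}$.

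Let $s_i$ and $s_i'$ be the probabilities that $i$ is compatible with $\xi_y$ and with $\xi_{y'}$. Since $\xi_y$ and $\xi_{y'}$ are independent, $1/5\le s_is_i'$. By the Cauchy–Schwarz inequality,
$$\sqrt5\le\sum_{i=1}^5\sqrt{s_is_i'}\le\Big(\sum_i s_i\Big)^{1/2}\Big(\sum_i s_i'\Big)^{1/2}\le2,$$
which is false. Hence the triple is blind in $G$. The converse follows by symmetry. ∎
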